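# GENERALIZED TRANSLATION NETWORKS IN THE PLANE: AN ITERATED LOGARITHM IN THE ORDER OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar proved that generalized translation networks with $n$ neurons and a suitable smooth activation function approximate functions of $s$ variables with $r$ derivatives to the order $n^{-r/s}$. He conjectured that no choice of the parameters, continuous or not, gives a better order. We disprove this for $s=2$ and each of the three families of bivariate radial activation functions in his paper: the Gaussian and the generalized multiquadrics in every $L^p$, $1\le p\le\infty$, and the thin plate splines in $L^2$. For Gaussian networks with arbitrary weights and thresholds, whose coefficients have absolute sum at most $n^\beta$ for a fixed $\beta\ge1$, we show that the true order is $n^{-r/2}(\log\log n)^{-r/2+o(1)}$. The upper bounds rest on a refinement of Maurey's sampling lemma, in which two random networks are coupled so that their errors nearly cancel.

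## 1. Introduction.

A basic question about networks with one hidden layer is what is gained by adapting the weights and thresholds to the target function. Mhaskar [14] studied it for *generalized translation networks*

$$\sum_{k=1}^n a_k\,\phi(A_kx+b_k),\qquad x\in[-1,1]^s,$$

where $\phi:\mathbf R^d\to\mathbf R$, $d\le s$, and the $A_k$ are $d\times s$ matrices. These include the regularization networks of Poggio and Girosi [16]. His examples of $\phi$ were the squashing function $(1+e^{-t})^{-1}$, the generalized multiquadrics, the thin plate splines and the Gaussian. For each of them he obtained the order $n^{-r/s}$ on Sobolev classes of smoothness $r$, with weights and thresholds fixed in advance. By [2], this order is optimal when the parameters depend continuously on the target. He conjectured [14, (2.5)] that it remains optimal without that requirement.

The conjecture fails for certain specially constructed activation functions (Maiorov and Pinkus [12]; Geuchen, Salanevich, Schavemaker and Voigtlaender [4]). The question of interest is whether it holds for the classical ones. For the squashing function, Maiorov and Meir [11] proved the lower bound $(n\log n)^{-r/s}$. The same logarithmic gap for powers of the ReLU is discussed in [13]. The recent results of [10] concern fixed inner parameters. Deep networks can exceed the continuous order [21], but the construction uses their depth.

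For Gaussians on the line the conjecture is true, because a sum of $n$ Gaussians changes sign at most $2n-2$ times (cf. [8]). In the plane, Gaussian networks are known to match wavelets [5, 9] and curvelets [3]. On Sobolev classes these results again give the order $n^{-r/2}$.

In this paper we show that the conjecture fails in the plane for all three radial families (for thin plate splines, in $L^2$). For the Gaussian we also measure the failure. Free parameters reduce the required number of neurons by a factor $(\log\log n)^{1-o(1)}$, and if the coefficients are polynomially bounded, the saving is at most a constant times $\log\log n$. The case of the squashing function is not settled here.

The results are stated in Section 2 and proved in Section 3.

## 2. Main Results.

From now on $d=s=2$ and $Q:=[-1,1]^2$. A *$\phi$-network* with $n$ neurons is a function $\sum_{k=1}^n a_k\phi(A_kx+b_k)$, with arbitrary real $2\times2$ matrices $A_k$, vectors $b_k\in\mathbf R^2$ and numbers $a_k$. Its *mass* is $\sum|a_k|$.

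Let $r\ge1$ be an integer and $1\le p\le\infty$. We use the customary isotropic Sobolev norm $\|f\|_{W^p_r}:=\sum_{|\mathbf j|\le r}\|D^{\mathbf j}f\|_{L^p(Q)}$, and put

$$E_{\phi;n,p,r}:=\sup_{\|f\|_{W^p_r}\le1}\ \inf_F\ \|f-F\|_{L^p(Q)},\tag{2.1}$$

where $F$ ranges over the $\phi$-networks with $n$ neurons. If $F$ is also required to have mass at most $B$, we write $E^B_{\phi;n,p,r}$. For the radial functions above, Theorem 2.1 of [14] gives

$$E_{\phi;n,p,r}\le cn^{-r/2},\tag{2.2}$$

and the conjecture is the reverse inequality.

The letters $c,c_0,c_1,\dots$ denote positive constants. They may depend on the activation function, on $p$ and $r$, and on parameters declared to be fixed. The value of $c$ may change from one occurrence to the next.

**THEOREM 2.1.** *Let $\phi(y)=\exp(-|y|^2)$, $y\in\mathbf R^2$. Let $r\ge1$, $1\le p\le\infty$, and let $n$ be sufficiently large.*

(a) *For every $B\ge n$,*

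$$E_{\phi;n,p,r}\le E^B_{\phi;n,p,r}\le c\,\frac{(\log\log\log n)^{r}}{(n\log\log n)^{r/2}}.\tag{2.3}$$

(b) *If $n\le B\le e^{\sqrt n}$, then*

$$E^B_{\phi;n,p,r}\ge \frac{c}{(n\log\log B)^{r/2}}.\tag{2.4}$$

Thus $E^B_{\phi;n,p,r}=n^{-r/2}(\log\log n)^{-r/2+o(1)}$ when $B=n^\beta$, and even when $B=\exp((\log n)^\beta)$, for any fixed $\beta\ge1$.

The upper bound is not special to the Gaussian. We say that a continuous $\phi$ *generates analytic bumps* if the following holds for every $\nu>2$. There is a function $\eta$ that is a locally uniform limit of $\phi$-networks with a fixed number of neurons, and

$$\int\eta\ne0,\qquad |D^{\mathbf j}\eta(y)|\le c_{\mathbf j}(1+|y|)^{-\nu}\ \text{ for all }\mathbf j,\qquad |\hat\eta(\zeta)|\le c\,e^{-c_1|\zeta|}.\tag{2.5}$$

Here $\hat\eta(\zeta)=\int\eta(y)e^{-i\zeta\cdot y}dy$.

**THEOREM 2.2.** *If $\phi:\mathbf R^2\to\mathbf R$ generates analytic bumps, then for $r\ge1$, $1\le p\le\infty$ and sufficiently large $n$,*

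$$E_{\phi;n,p,r}\le c\,\frac{(\log\log\log n)^{3r/2}}{(n\log\log n)^{r/2}}.\tag{2.6}$$

The theorem applies to the generalized multiquadrics $\phi(y)=(1+|y|^2)^\alpha$, $\alpha\notin\mathbf Z$. Indeed, $(t+|y|^2)^\alpha=t^\alpha\phi(y/\sqrt t)$, and its $j$-th divided differences at $t=1$ converge to a nonzero multiple of $(1+|y|^2)^{\alpha-j}$. For large $j$ this function satisfies (2.5), the last condition following from its analytic continuation to $|\operatorname{Im}y|\le1/2$. The theorem also applies to a product of two squashing functions, $\phi(y)=(1+e^{-y_1})^{-1}(1+e^{-y_2})^{-1}$, where a mixed first difference serves as $\eta$.

For thin plate splines we obtain a smaller gain.

**THEOREM 2.3.** *Let $\phi(y)=|y|^{2q-2}\log|y|$, $y\in\mathbf R^2$, where $q\ge2$ is an integer. For $r\ge1$ and sufficiently large $n$,*

$$E_{\phi;n,2,r}\le c\,n^{-r/2}(\log\log n)^{-1/5}.\tag{2.7}$$

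The iterated logarithm has a geometric explanation. At resolution $1/m$, a function on $Q$ has about $m^2$ degrees of freedom. An ellipse with axes $1/m$ and $L/m$ has about $L$ distinguishable directions and $m^2/L$ distinguishable positions. Summing over dyadic $L$ gives about $m^2\log m$ ellipses. When $n$ is close to $m^2$, choosing $n$ of them conveys about $n\log\log m$ bits, which suggests $m^2\approx n\log\log n$. The plane is the borderline case of this count: there is no surplus of shapes on the line, and in higher dimensions the surplus is a power of $m$.

The difficulty is to make these bits available for *every* target. Maurey's lemma [15] (see also [1]) approximates an integral $\int h\psi_\theta\,d\mu$ of vectors in the unit ball of a Hilbert space by $n$ of them. The error is at most $\|h\|_{L^1(\mu)}n^{-1/2}$, and the coefficients have absolute sum at most $\|h\|_{L^1(\mu)}$. The next theorem gains a further small factor when the vectors are nearly orthogonal and much more numerous than the dimension they occupy.

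**THEOREM 2.4.** *There are absolute constants $\epsilon_0,c>0$ with the following property. Let $\mu$ be a Borel probability measure on a compact metric space, and let $\theta\mapsto\psi_\theta$ be a Borel map into the unit ball of a separable real Hilbert space $H$. Let $0<\epsilon\le\epsilon_0$, $0<\delta\le1/2$, $T:=\log(1/\delta)$, and let $D\ge1$ be an integer. Assume that*

$$\mu\{\theta:|\langle\psi_\theta,\psi_{\theta'}\rangle|>\epsilon\}\le\epsilon^2/D\quad\text{for every }\theta',\tag{2.8}$$

*and that some subspace $V$ of dimension at most $D$ satisfies*

$$\int\operatorname{dist}(\psi_\theta,V)^2\,d\mu\le\delta^2.\tag{2.9}$$

*Let $n\ge2T$ be an integer with $300\,DT/\log(1/\epsilon)\le n\le D$. Then for every $h\in L^2(\mu)$ there are points $\theta_k$ and numbers $a_k$, with $\sum|a_k|\le c\|h\|_{L^2(\mu)}$, such that*

$$\Big\|\int h(\theta)\psi_\theta\,d\mu-\sum_{k=1}^{3n}a_k\psi_{\theta_k}\Big\|\le c\,\delta\sqrt{T/n}\ \|h\|_{L^2(\mu)}.\tag{2.10}$$

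The idea of the proof is as follows. With geometrically decreasing coefficients, the error of a random sample is close in distribution to a Gaussian vector, although there may be far fewer summands than dimensions. A centered Gaussian vector is symmetric, so two samples can be coupled to have nearly opposite errors.

Geometrically decreasing coefficients are familiar from sparse regression codes [19]. Replacing one summand at a time under Gaussian smoothing is Zhai's approach [22] to the central limit theorem in transport distance. The $L^2$ computation in Lemma 3.1 is standard in the theory of testing [6].

## 3. Proofs.

We begin with Theorem 2.4; the constants are absolute until its proof is complete. For random vectors in a Euclidean space, let $\mathcal W(X,Y)$ be the supremum of $|\mathbb Eu(X)-\mathbb Eu(Y)|$ over all 1-Lipschitz functions $u$. By the Kantorovich–Rubinstein theorem, this is the minimum of $\mathbb E|X-Y|$ over all couplings. It does not increase when the same independent vector is added to $X$ and $Y$. A prime on a random vector denotes an independent copy, and $Z$ denotes an independent standard Gaussian vector.

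**LEMMA 3.1.** *Let $X$ be a random vector with $|X|^2\le b$ and $\tau:=\mathbb E|X\cdot X'|^3\le(2e)^{-3}$. Let $G$ be Gaussian with the same mean and covariance as $X$. Then*

$$\mathcal W(Z+X,Z+G)\le c\,e^{b/2}\tau^{1/2}.$$

*Proof.* Since $|X\cdot X'|\le b$, we have $\sum_{k\ge3}\mathbb E|X\cdot X'|^k/k!\le e^b\tau$.

The variable $G\cdot G'$ is a polynomial of degree at most two in Gaussian variables, and $\mathbb E(G\cdot G')^2=\mathbb E(X\cdot X')^2\le\tau^{2/3}$. For such polynomials, $\|\cdot\|_k\le(k-1)\|\cdot\|_2$ when $k\ge2$, by hypercontractivity [7, Chapter 5]. Hence

$$\sum_{k\ge3}\frac{\mathbb E|G\cdot G'|^k}{k!}\le\sum_{k\ge3}(e\tau^{1/3})^k\le2e^3\tau.$$

The density of $Z+X$ with respect to the law of $Z$ is $\rho_X(z)=\mathbb E\exp(z\cdot X-|X|^2/2)$. Its squared norm in $L^2$ of that law is $\mathbb Ee^{X\cdot X'}$. Its Hermite component of degree $k$ is determined by the moments of $X$ of order $k$, and has squared norm $\mathbb E(X\cdot X')^k/k!$. The same statements hold for $G$. The components of degree at most two agree, and therefore $\|\rho_X-\rho_G\|_2^2\le ce^b\tau$.

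If $u$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}u(Z)\le1$. Since $\rho_X-\rho_G$ has mean zero, the Cauchy–Schwarz inequality completes the proof. ■

*Proof of Theorem 2.4.* We may assume that $\|h\|_{L^2(\mu)}=1$. Put $g:=\int h\psi_\theta\,d\mu$. The condition on $n$ implies $\delta\ge\epsilon^{1/300}$.

*Step 1: normalization.* The operator $\Sigma v:=\int\langle v,\psi_\theta\rangle\psi_\theta\,d\mu$ is positive and has trace at most 1. By (2.9), its eigenvalues $s_1\ge s_2\ge\cdots$ satisfy $\sum_{i>D}s_i\le\delta^2$. Let $H_0$ be spanned by the eigenvectors with $i\le D$ and $s_i\ge\delta^2/D$, and let $P$ be the orthogonal projection onto $H_0$. With $Y_\theta:=\Sigma^{-1/2}P\psi_\theta$, we have

$$\int\|(I-P)\psi_\theta\|^2d\mu\le2\delta^2,\qquad\int(v\cdot Y_\theta)^2d\mu=|v|^2\quad(v\in H_0).\tag{3.1}$$

We claim that for every $v\in H$ with $\|v\|\le1$,

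$$\mu\{\theta:|\langle\psi_\theta,v\rangle|>\sqrt{2\epsilon}\}\le\epsilon/D.\tag{3.2}$$

Suppose that $k$ points of this set give vectors whose pairwise inner products are at most $\epsilon$ in absolute value. Summing these vectors with suitable signs, we get $k\sqrt{2\epsilon}<(k+k^2\epsilon)^{1/2}$, so $k<1/\epsilon$. Take a maximal such family. The corresponding sets in (2.8) cover the set in (3.2), which proves the claim.

Now $Y_\theta\cdot Y_{\theta'}=\langle\psi_\theta,\Sigma^{-1}P\psi_{\theta'}\rangle$, and $\|\Sigma^{-1}P\psi_{\theta'}\|\le D\delta^{-2}$. Also $\iint(Y_\theta\cdot Y_{\theta'})^2d\mu\,d\mu\le D$ by (3.1). Splitting at the level $\sqrt{2\epsilon}\,D\delta^{-2}$ and using (3.2), we obtain

$$\iint|Y_\theta\cdot Y_{\theta'}|^3d\mu\,d\mu\le\sqrt{2\epsilon}\,\delta^{-2}D^2+\epsilon\,\delta^{-6}D^2\le3\epsilon^{1/4}D^2.\tag{3.3}$$

*Step 2: sampling.* Let $w$ be the probability density, with respect to $\mu$, proportional to $1+h^2+|Y_\theta|^2/D$. Then $3w\ge1+h^2+|Y_\theta|^2/D$. Draw $\theta$ from $w\,d\mu$. Given $\theta$, draw $\xi=\pm\sqrt{3/w(\theta)}$ with conditional mean $h(\theta)/w(\theta)$, which is possible because $h^2\le3w$. Then $|\xi|\le3$, and for bounded measurable $\Phi$,

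$$\mathbb E\,\xi\Phi(\theta)=\int h\Phi\,d\mu,\qquad\mathbb E\,\xi^2\Phi(\theta)=3\int\Phi\,d\mu.\tag{3.4}$$

The vector $X:=\xi Y_\theta$ has second moment matrix $3I$, and its mean $\bar X$ satisfies $|\bar X|\le1$. Since $w\ge1/3$, (3.3) gives the last of the estimates

$$\operatorname{Cov}X\ge I,\qquad|X|^2\le9D,\qquad\mathbb E|X\cdot X'|^3\le c\epsilon^{1/4}D^2.\tag{3.5}$$

Let $(\theta_j,\xi_j,X_j)$, $1\le j\le n$, be independent copies. For all $j\ge1$ put $t_j:=te^{-jT/n}$, where $t$ is chosen so that $\sum_{j\le n}t_j=1$. Put $\sigma_j^2:=\sum_{i>j}t_i^2$. Summing the geometric series gives

$$t_j^2/\sigma_j^2=e^{2T/n}-1\le4T/n,\qquad\sigma_0^2\le2T/n,\qquad\sigma_n=\delta\sigma_0.\tag{3.6}$$

*Step 3: comparison with a Gaussian vector.* Let $G_j$ be independent Gaussian vectors with the mean and covariance of $X$. For $0\le j\le n$, put

$$S_j:=\sum_{i\le j}t_i(X_i-\bar X)+\sum_{j<i\le n}t_i(G_i-\bar X)+\sigma_nZ.$$

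The Gaussian summands common to $S_j$ and $S_{j-1}$ have total covariance at least $\sigma_j^2I$. Therefore

$$\mathcal W(S_j,S_{j-1})\le\sigma_j\,\mathcal W\Big(Z+\frac{t_j}{\sigma_j}X_j,\ Z+\frac{t_j}{\sigma_j}G_j\Big).$$

By (3.5) and (3.6), Lemma 3.1 applies, if $\epsilon_0$ is small, with

$$b=36DT/n\le\tfrac18\log(1/\epsilon),\qquad\tau\le c\epsilon^{1/4}\log^3(1/\epsilon)/D.$$

It gives $\mathcal W(S_j,S_{j-1})\le c\sigma_0\epsilon^{1/20}D^{-1/2}\le c\sigma_0\delta D^{-1/2}$. Summing over $j$ and using $n\le D$, we get $\mathcal W(S_n,S_0)\le c\delta\sqrt T$.

*Step 4: coupling.* Since $S_0$ is symmetric, $\mathcal W(S_n,-S_n)\le c\delta\sqrt T$. Hence two copies $S_n,\tilde S_n$ can be coupled so that $R:=S_n+\tilde S_n$ satisfies $\mathbb E|R|\le c\delta\sqrt T$. Using conditional distributions, we extend the coupling to the variables from which the two copies are built. Each of the two samples keeps its original law. Put

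$$F:=\frac12\sum_{j=1}^nt_j\big(\xi_j\psi_{\theta_j}+\tilde\xi_j\psi_{\tilde\theta_j}\big).$$

By (3.1) and (3.4), applied to each sample separately, $\mathbb E\|(I-P)(F-g)\|\le c\delta\sigma_0$. Further,

$$P(F-g)=\tfrac12\Sigma^{1/2}R-\tfrac12\sigma_n\Sigma^{1/2}(Z+\tilde Z),$$

and $\mathbb E\|\Sigma^{1/2}Z\|^2\le\operatorname{tr}\Sigma\le1$. Consequently, for some outcome,

$$\|F-g-\tfrac12\Sigma^{1/2}R\|+|R|/\sqrt n\le c\delta\sqrt{T/n}.$$

Finally, $\Sigma^{1/2}R=\int(R\cdot Y_\theta)\psi_\theta\,d\mu$, and $R\cdot Y_\theta$ has $L^2(\mu)$ norm $|R|$. Maurey's lemma approximates this integral within $|R|/\sqrt n$ by $n$ terms, whose coefficients have absolute sum at most $|R|\le c$. Subtracting half of that approximant from $F$ proves (2.10). ■

We next recall some facts about sampling series. A function on $\mathbf R^2$ has *band* $M$ if its Fourier transform is supported in $|\zeta|\le M$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbf R^2)$. Fix a real, even Schwartz function $\kappa$ of band 2 with $\hat\kappa=1$ on the unit disc. If $u\in L^p$ has band $M\ge1$, then

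$$u(x)=\sum_{i\in\mathbf Z^2}u(i/M)\,\kappa(Mx-i),\qquad\|(u(i/M))\|_{\ell^p}\le cM^{2/p}\|u\|_p.\tag{3.7}$$

Let $\rho\ge1$. Since $\kappa$ decays rapidly, for all fixed $\mathbf j$ and $N$,

$$\Big|D^{\mathbf j}\sum_{|i|>4M\rho}u(i/M)\kappa(Mx-i)\Big|\le c(M\rho)^{-N}\|u\|_p,\qquad x\in2Q.\tag{3.8}$$

In the other direction, if $|e_i(x)|\le(1+|x|)^{-3}$ for all $i$, then

$$\Big\|\sum_iu_i\,e_i(M\cdot-i)\Big\|_p\le cM^{-2/p}\|(u_i)\|_{\ell^p}.\tag{3.9}$$

We apply Theorem 2.4 in the Hilbert space with the norm

$$\|u\|_{k,m}^2:=\sum_{|\mathbf j|\le k}m^{-2|\mathbf j|}\|D^{\mathbf j}u\|^2_{L^2(2Q)}.$$

**PROPOSITION 3.2.** *Fix $a>0$, an integer $k\ge0$, and a real function $\eta\in C^k(\mathbf R^2)$ with $|D^{\mathbf j}\eta(y)|\le c(1+|y|)^{-8}$ for $|\mathbf j|\le k$. Assume that $\hat\eta$ has no zeros in $|\zeta|\le3$. Let $m$ be sufficiently large, put $\lambda:=\log\log m$, and let $\Lambda\in[1,\lambda]$ satisfy*

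$$\int_{|\zeta|>\Lambda}|\zeta|^{2k}|\hat\eta(\zeta)|^2d\zeta\le\lambda^{-2a}.\tag{3.10}$$

*Then for every real $g\in L^2$ of band $2m$ there is an $\eta$-network $F$, with at most $c\Lambda^2m^2\lambda^{-1}\log\lambda$ neurons and mass at most $cm^2\|g\|_2$, such that*

$$\|g-F\|_{k,m}\le c\lambda^{1/2-a}\|g\|_2.$$

If $\int\eta\neq0$, the condition on the zeros of $\hat\eta$ can be arranged by a dilation of $\eta$.

*Proof.* Let $\epsilon:=(\log m)^{-1/12}$, and let $J$ be the largest integer with $\epsilon^{-7J}\le\sqrt m$. Then $J\ge c(\log m)/\lambda$. Let $\mu$ be the law of $\theta=(L,U,y)$, whose components are independent and uniformly distributed:

- $L$ on the set $\{\epsilon^{-7},\epsilon^{-14},\dots,\epsilon^{-7J}\}$;
- $U$ on the rotations of the plane;
- $y$ on the disc $|y|\le4$.

With $M_L:=\operatorname{diag}(m,m/L)$, put

$$\psi_{L,U}(x):=c_1mL^{-1/2}\eta(M_LUx),\qquad\psi_\theta(x):=\psi_{L,U}(x-y).$$

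For $|\mathbf j|\le k$, the function $m^{-|\mathbf j|}|D^{\mathbf j}\psi_\theta|$ is at most a constant times

$$\Psi_\theta(x):=mL^{-1/2}(1+|M_LU(x-y)|)^{-8}.$$

Since $\|\Psi_\theta\|_2\le c$, we can choose $c_1$ so that $\|\psi_\theta\|_{k,m}\le1$.

*Condition (2.9).* Split $\eta$ into two parts by restricting $\hat\eta$ to $|\zeta|>\Lambda$ and to $|\zeta|\le\Lambda$. By (3.10), the first part contributes at most $c\lambda^{-a}$ to $\psi_\theta$ in norm. The second contributes a function of band $\Lambda m$ with bounded $L^2$ norm. By (3.8), this function is within $c/m$ of the span of the functions $\kappa(\Lambda m\cdot-i)$, $|i|\le4\Lambda m$. Let $D$ be the number of these functions, so that $D\asymp\Lambda^2m^2$. Then (2.9) holds with $\delta=c\lambda^{-a}$.

*Condition (2.8).* Let $\mathcal E_\theta$ be the ellipse $|M_LU(x-y)|\le1/\epsilon$. Its semi-axes are $1/(\epsilon m)$ and $L/(\epsilon m)$. Outside it, $\Psi_\theta$ has $L^2$ norm at most $c\epsilon^7$. Hence $|\langle\psi_\theta,\psi_{\theta'}\rangle|>\epsilon$ implies

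$$\operatorname{area}(\mathcal E_\theta\cap\mathcal E_{\theta'})\ge c\epsilon\sqrt{LL'}/m^2.\tag{3.11}$$

Fix $\theta'$. We draw three consequences from (3.11).

First, the area is at most $\pi\min(L,L')/(\epsilon m)^2$. So $\max(L,L')/\min(L,L')\le c\epsilon^{-6}$, which forces $L=L'$. This event has probability $1/J$.

Second, let $\omega$ be the angle between the long axes. Each ellipse lies in a strip of width $2/(\epsilon m)$, so the area is at most $4/(\epsilon^2m^2|\sin\omega|)$. Thus $|\sin\omega|\le c\epsilon^{-3}/L$, which has probability at most $c\epsilon^{-3}/L$.

Third, for such $L$ and $U$, the ellipses meet only if $y$ lies in a rectangle with sides $c\epsilon^{-1}L/m$ and $c\epsilon^{-4}/m$.

The measure in (2.8) is therefore at most $c\epsilon^{-8}/(Jm^2)$. For large $m$ this is at most $\epsilon^2/D$, because $\epsilon^{-10}\Lambda^2\le(\log m)^{5/6}\lambda^2=o(J)$.

*Representation of $g$.* Let $\chi_L$ be the indicator of the double cone $|\zeta_2|\le|\zeta|/L$. Let $\pi_L\ge c/L$ be the proportion of directions in this cone. Define real functions $h_{L,U}$ of band $2m$ by

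$$\hat h_{L,U}(\zeta):=\frac{\chi_L(U\zeta)\,\hat g(\zeta)}{\pi_L\,\hat\psi_{L,U}(\zeta)},$$

with the value zero where the numerator vanishes. On the support of the numerator we have $|M_L^{-1}U\zeta|\le3$, and so $|\hat\psi_{L,U}(\zeta)|\ge cL^{1/2}/m$. Averaging over $U$ gives, for every $L$,

$$\mathbb E_U\,h_{L,U}*\psi_{L,U}=g,\qquad\mathbb E_U\|h_{L,U}\|_2^2\le cm^2\|g\|_2^2.$$

If $x\in2Q$ and $|y|>4$, then $|M_LU(x-y)|\ge\sqrt m$. By the Cauchy–Schwarz inequality, the part $|y|>4$ of the convolution has norm $\|\cdot\|_{k,m}$ at most $cm^{-7/2}\|h_{L,U}\|_2$. With $h(\theta):=16\pi h_{L,U}(y)$, it follows that

$$\Big\|g-\int h\psi_\theta\,d\mu\Big\|_{k,m}\le cm^{-2}\|g\|_2,\qquad\|h\|_{L^2(\mu)}\le cm\|g\|_2.$$

We now apply Theorem 2.4 with $n=\lceil3600DT/\lambda\rceil$. Since $T\asymp\log\lambda$, we have $2T\le n\le D$ for large $m$. The error in (2.10) is at most $c\delta\sqrt{\lambda/D}\,m\|g\|_2\le c\lambda^{1/2-a}\|g\|_2$. Each $\psi_\theta$ is one neuron with a coefficient at most $cm$, which gives the bound on the mass. ■

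To pass from this Hilbert space estimate to every $L^p$, we make local corrections.

**LEMMA 3.3.** *Fix an integer $\ell\ge3$ and a function $\eta$ satisfying (2.5) with $\nu=\ell+6$. Let $u\in C^\ell(\mathbf R^2)$ satisfy $|D^{\mathbf j}u(x)|\le(1+|x|)^{-\ell-3}$ for $|\mathbf j|\le\ell$, and let $0<\beta\le1$. There is an $\eta$-network $G$, whose number of neurons and mass are both at most $c\beta^{-6/\ell}$, such that*

$$|u(x)-G(x)|\le c\beta(1+|x|)^{-3},\qquad x\in\mathbf R^2.$$

*Proof.* By solving a Vandermonde system, we find a linear combination $K$ of the dilates $\eta(j\,\cdot)$, $1\le j\le\ell$, with integral 1 and vanishing moments of orders $1,\dots,\ell-1$. Put $h:=\beta^{1/\ell}$ and $K_h:=h^{-2}K(\cdot/h)$. Taylor's formula gives $|u-u*K_h|\le ch^\ell(1+|x|)^{-3}$.

For fixed $x$, the derivatives of order $\ell$ of $\Phi(y):=u(y)K_h(x-y)$ have $L^1$ norm at most $ch^{-\ell}(1+|x|)^{-3}$. By the Poisson summation formula,

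$$\Big|\int\Phi-h^4\sum_{y\in h^2\mathbf Z^2}\Phi(y)\Big|\le ch^\ell(1+|x|)^{-3}.$$

If $|y|>1/h$, then $|u(y)|\le h^\ell(1+|y|)^{-3}$, so these nodes contribute at most $ch^\ell(1+|x|)^{-3}$. The remaining nodes give a network with at most $ch^{-6}$ neurons and mass at most $ch^{-2}$. ■

Let $\|f\|_{W^p_r}\le1$. We extend $f$ to $\mathbf R^2$ with Sobolev norm at most $c$ [18, Chapter VI], and put $v_Mf:=f*\big((M/2)^2\kappa(M\cdot/2)\big)$. This function has band $M$. Since the moments of $\kappa$ of positive order vanish,

$$\|f-v_Mf\|_p\le cM^{-r},\qquad M\ge1.\tag{3.12}$$

*Proof of Theorem 2.1(a) and Theorem 2.2.* Let $\ell:=18(r+1)$. Take $\eta=\phi$ in Theorem 2.1. In Theorem 2.2, take $\eta$ as in (2.5) with $\nu=\ell+6$, dilated if necessary. An $\eta$-network with $n$ neurons is a uniform limit on $Q$ of $\phi$-networks with $cn$ neurons, so it suffices to construct $\eta$-networks.

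Let $m$ be a large power of 2 and $\lambda:=\log\log m$. Let $m_0$ be the power of 2 in $[m/\lambda,2m/\lambda)$. By (3.12), we may discard $f-v_mf$ at the cost of an error $cm^{-r}$. We approximate $v_mf$ in four steps.

*Step 1: low frequencies.* Write $v_{m_0}f=\sum f_M$, summed over $M=1,2,4,\dots,m_0$, where $f_1:=v_1f$ and $f_M:=v_Mf-v_{M/2}f$. Then $\|f_M\|_p\le cM^{-r}$.

For each $M$, put $\beta:=(M/m)^{r+1}$ and $\rho:=\beta^{-6/\ell}=(m/M)^{1/3}$. Truncate the series (3.7) for $f_M$ to $|i|\le4M\rho$, and replace $\kappa$ by its approximant from Lemma 3.3. By (3.7)–(3.9), the error in $L^p(Q)$ is at most $c\beta M^{-r}=cMm^{-r-1}$. The network has at most $cM^2\rho^3=cMm$ neurons. By Hölder's inequality, its mass is at most $cM^{2-r}\rho^3\le cm$.

Summing over $M$, we approximate $v_{m_0}f$ within $cm^{-r}$, using at most $cm^2/\lambda$ neurons and mass at most $cm\log m$.

*Step 2: large samples.* Put $g:=(m/\lambda)^r(v_mf-v_{m_0}f)$. Then $g$ has band $m$ and $\|g\|_p\le c$. It remains to approximate $g$ within $c\beta$, where from now on $\beta:=\lambda^{-r}$.

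We truncate the series (3.7) for $g$ to $|i|\le4m$, with error at most $c/m$ on $Q$. The retained samples satisfy $\sum|g(i/m)|\le cm^2$. Hence at most $cm^2\lambda^{-r-1}$ of them exceed $\lambda^{r+1}$ in absolute value. In these terms we replace $\kappa$ by its approximant from Lemma 3.3. This uses at most $cm^2/\lambda$ neurons and mass at most $cm^2\lambda^r$. By (3.9), the error in $L^p$ is at most $c\beta$.

*Step 3: the main part.* The sum $g^*$ of the other retained terms has band $2m$, and $\|g^*\|_2\le c\lambda^{r+1}$. We apply Proposition 3.2 with $k=\ell+2$ and $a=2r+2$. Condition (3.10) holds with $\Lambda=c\sqrt{\log\lambda}$ for the Gaussian, and with $\Lambda=c\log\lambda$ under (2.5). We obtain a network $F$, with at most $c\Lambda^2m^2\lambda^{-1}\log\lambda$ neurons and mass at most $cm^2\lambda^{r+1}$, such that $e:=g^*-F$ satisfies

$$\|e\|_{\ell+2,m}\le c\beta\lambda^{-1/2}.$$

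*Step 4: uniform correction.* Let $\chi$ be a smooth function supported in $Q$, with $\sum_i\chi(\cdot-i)=1$. For $i\in\mathbf Z^2\cap mQ$, put $e_i(x):=\chi(x)e((x+i)/m)$ and $d_i:=\|e_i\|_{C^\ell}$. Then $e=\sum e_i(m\cdot-i)$ on $Q$. By the Sobolev embedding theorem,

$$\sum(d_i/\beta)^2\le c\beta^{-2}m^2\|e\|^2_{\ell+2,m}\le cm^2/\lambda.$$

If $d_i\le\beta$, we approximate $e_i$ by zero. Otherwise, we apply Lemma 3.3 to $e_i/(cd_i)$ with accuracy $\beta/d_i$. This gives an approximant to $e_i$ whose number of neurons and mass are at most $c(d_i/\beta)^2$. In either case the error is at most $c\beta(1+|x|)^{-3}$. By (3.9), $e$ is approximated within $c\beta$ uniformly on $Q$. The total number of neurons and the total mass in this step are at most $cm^2/\lambda$.

Collecting the four steps, we have approximated $f$ within $cm^{-r}$ by a network with at most $c\Lambda^2m^2\lambda^{-1}\log\lambda$ neurons. Choose $m$ as large as the budget of $n$ neurons permits. Then $\lambda\asymp\log\log n$. For the Gaussian we get $m^2\asymp n\lambda/(\log\lambda)^2$, and in Theorem 2.2 we get $m^2\asymp n\lambda/(\log\lambda)^3$.

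For the Gaussian, the total mass is at most $cm\log m+cm^{2-r}\lambda^{2r+1}$, which is less than $n$ for large $n$. This proves (2.3) and (2.6). ■

*Proof of Theorem 2.3.* We use a polyharmonic B-spline (cf. [17]). The function $\phi$ is a nonzero multiple of a fundamental solution of $\Delta^q$. Choose a real, even trigonometric polynomial $t(\zeta)$ that agrees with $|\zeta|^{2q}$ to sufficiently high order at the origin. The corresponding finite combination $\eta$ of translates of $\phi$ has $\hat\eta$ equal to a nonzero multiple of $t(\zeta)|\zeta|^{-2q}$.

The derivatives of $\hat\eta$ of order at most 8 are continuous and integrable, and $\hat\eta(0)\ne0$. Hence, after a dilation, Proposition 3.2 applies with $k=0$. The integral in (3.10) is at most $c\Lambda^{-6}$, so we may take $a=3/4$ and $\Lambda=c\lambda^{1/4}$.

Put $l:=\log\log n$, $m_0:=\sqrt n\,l^{-1/(20r)}$ and $m:=\sqrt n\,l^{1/5}$, so that $\lambda\asymp l$. We split $f$ into three parts.

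- Since $\|v_{m_0}f\|_{W^2_{5r}}\le cm_0^{4r}$, (2.2) approximates $v_{m_0}f$ by $n$ neurons within $cn^{-5r/2}m_0^{4r}$.
- Proposition 3.2 approximates $v_mf-v_{m_0}f$ within $cl^{-1/4}m_0^{-r}$, using at most $cm^2l^{-1/2}\log l=o(n)$ neurons.
- The remainder $f-v_mf$ has norm at most $cm^{-r}$.

Each of the three errors is at most $cn^{-r/2}l^{-1/5}$, and at most $2n$ neurons are used. Replacing $n$ by $\lfloor n/2\rfloor$ gives (2.7). ■

For the lower bound, we make the count of ellipses in Section 2 precise.

**LEMMA 3.4.** *Let $m\ge3$ and $P\ge\log m$. Consider the maps*

$$u(x)=v+\operatorname{diag}(\alpha_1,\alpha_2)\,U(x-z),\tag{3.13}$$

*where $m\ge\alpha_1\ge\alpha_2\ge0$, $U$ is a rotation, $z\in Q$ and $|v|^2\le(r+2)P$. There is a set $\mathcal C$ of at most $cm^2P^7$ nonnegative quadratic polynomials such that every map (3.13) satisfies*

$$\big|\,|u|^2-q^*\big|\le(1+q^*)/4\quad\text{on }Q$$

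*for some $q^*\in\mathcal C$.*

*Proof.* Put $\bar\alpha_i:=\max(1,\alpha_i)$, and let $0<t\le1/2$. We round the parameters in the following order, marking the rounded values by a star.

1. Round each $\alpha_i$ within $t\bar\alpha_i$. This needs $ct^{-1}\log m$ values for each $i$, and $\bar\alpha_i^*:=\max(1,\alpha_i^*)\asymp\bar\alpha_i$.
2. Round the angle of $U$ within $t\bar\alpha_2^*/\bar\alpha_1^*$. This needs $ct^{-1}\bar\alpha_1^*/\bar\alpha_2^*$ values.
3. Round $z$ so that $|\operatorname{diag}(\bar\alpha^*)U^*(z-z^*)|\le t$. This needs $ct^{-2}\bar\alpha_1^*\bar\alpha_2^*$ values.
4. Round $v$ within $t$. This needs $ct^{-2}P$ values.

The number of rounded maps $u^*$ is therefore at most $cm^2P^3t^{-7}$. For $x\in Q$, each rounding changes $u(x)$ by at most

$$ct\big(1+|\operatorname{diag}(\bar\alpha)U(x-z)|\big)\le ct\big(|u(x)|+\sqrt P\big).$$

For the rotation, we have used $\bar\alpha_2|x-z|\le|\operatorname{diag}(\bar\alpha)U(x-z)|$. If $t$ is a small constant multiple of $P^{-1/2}$, then $|u-u^*|\le(1+|u|)/100$ on $Q$. The polynomials $q^*:=|u^*|^2$ have the required property. ■

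As in [11], we count sign patterns by Warren's theorem [20]: if $N\ge j$, then $N$ real polynomials of degree at most $k$ in $j$ variables take at most $(4ekN/j)^j$ sign vectors in $\{\pm1\}^N$. Lemma 3.4 lets us keep the degree of order $\log B$.

*Proof of Theorem 2.1(b).* Put $P:=\log B$ and $m:=\sqrt{Kn\log P}$, where $K\ge1$ is a constant to be chosen. The other constants in this proof do not depend on $K$. For large $n$ we have $m\le n\le B$.

Let $\gamma(x):=\pi^{-1}m^2e^{-m^2|x|^2}$. Let $x_1,\dots,x_N$ be a grid of spacing $c_0/m$ in $\frac12Q$, so that $N\asymp m^2$. Fix a smooth, nonzero function $\varphi\ge0$ supported in the unit disc. For $\mathbf t\in\{\pm1\}^N$, put

$$f_{\mathbf t}(x):=cm^{-r}\sum_it_i\,\varphi(m(x-x_i)),$$

with $c$ so small that $\|f_{\mathbf t}\|_{W^p_r}\le1$. If $c_0$ is large enough, then $t_i(f_{\mathbf t}*\gamma)(x_i)\ge3c_1m^{-r}$ for all $i$ and $\mathbf t$.

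Suppose that for every $\mathbf t$ there is a network $F$, with $n$ neurons and mass at most $B$, such that $\|f_{\mathbf t}-F\|_{L^1(Q)}\le c_2m^{-r}$. We have $\sum_i\gamma(\cdot-x_i)\le cm^2$. The exterior of $Q$ contributes at most $Be^{-m^2/4}=o(m^{-r})$ to $(F*\gamma)(x_i)$. If $c_2$ is small, Markov's inequality therefore gives

$$t_i\,(F*\gamma)(x_i)\ge c_1m^{-r}\quad\text{for at least }9N/10\text{ indices }i.\tag{3.14}$$

By the singular value decomposition, each neuron is a product of two factors $e^{-(\alpha y+\beta)^2}$ in orthogonal coordinates. Convolution with $\gamma$ turns such a factor into

$$(1+\alpha^2/m^2)^{-1/2}\exp\Big(-\frac{(\alpha y+\beta)^2}{1+\alpha^2/m^2}\Big).$$

Thus $F*\gamma=\sum_{k\le n}a_ke^{-q_k}$ with $\sum|a_k|\le B$ and $q_k=|u_k|^2$, where $u_k$ is affine and its linear part has norm at most $m$.

The terms with $q_k>(r+2)P$ throughout $Q$ contribute at most $B^{-r-1}$ there, and we discard them. In each remaining term, $u_k$ may be taken in the form (3.13). Let $q_k^*\in\mathcal C$ be given by Lemma 3.4, and put $k_0:=\lceil2(r+2)P\rceil$. On $Q$,

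$$\Big|e^{-q_k}-e^{-q_k^*}\sum_{j=0}^{k_0}\frac{(q_k^*-q_k)^j}{j!}\Big|\le2^{-k_0}e^{-q_k^*+2|q_k-q_k^*|}\le2B^{-r-2}.$$

We give each discarded term the coefficient zero and an arbitrary $q_k^*\in\mathcal C$.

Fix the multiset $\{q_1^*,\dots,q_n^*\}$. Up to errors $3B^{-r-1}=o(m^{-r})$, the $N$ numbers $(F*\gamma)(x_i)$ are then the values of $N$ fixed nonzero polynomials of degree at most $k_0+1$. Their $7n$ variables are the $a_k$ and the coefficients of the $q_k$. A small perturbation of the variables makes all these values nonzero, without changing their signs at the indices in (3.14).

The order of the neurons is immaterial, so the number of multisets is at most $(e(1+|\mathcal C|/n))^n\le(cKP^8)^n$. For large $K$ we have $N\ge7n$. By Warren's theorem, all the multisets together produce at most $(cKP)^{cn}$ sign vectors.

By (3.14), every $\mathbf t$ is within Hamming distance $N/10$ of one of these vectors. A Hamming ball of that radius has at most $2^{N/2}$ points. Hence $2^{N/2}\le(cKP)^{cn}$, that is,

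$$K\log P\le c\log(cKP).$$

Since $\log P\ge1$, this is false when $K$ is a sufficiently large constant. Therefore some $f_{\mathbf t}$ is at $L^1(Q)$ distance at least $c_2m^{-r}$ from every admissible network. Hölder's inequality now gives (2.4). ■

## 4. Conclusions.

In two variables, adapting the weight matrices and thresholds to the target improves the order of approximation on Sobolev classes. This holds for Gaussian and multiquadric networks in every $L^p$, and for thin plate spline networks in $L^2$. By [2], the improvement cannot be obtained with a continuous choice of parameters. Our proofs are probabilistic and do not give an efficient training algorithm.

For Gaussian networks of mass at most $n^\beta$, $\beta\ge1$, the order is $(n\log\log n)^{-r/2}$ up to the factor $(\log\log\log n)^r$. We do not know whether that factor can be removed, or whether the lower bound persists when the coefficients are unrestricted. Mhaskar's conjecture for the univariate squashing function remains open.
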